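# Exact Null Controllability by One Impulse for Degenerate Parabolic Equations with a Locally Modified Conductivity, in Dimension at Least Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider symmetric diffusion equations in dimension $d\ge3$, possibly degenerate at the boundary. We assume that the conductivity is analytic near a ball $B$, and that an observation estimate at one time, or a slightly weaker spectral inequality, holds from $B$. We prove that the conductivity can be changed inside $B$ alone so that the evolution operator over any prescribed time interval has finite rank. Over a long enough interval the rank can be made at most one. Inside $B$ the new conductivity is time-dependent, measurable, symmetric and uniformly elliptic. It does not depend on the initial state. For the modified equation, one impulse steers every state exactly to zero, and the one-time observation estimate holds with exponent one. The result applies, for every interior ball, to the heat equation in smooth bounded domains and to weakly degenerate equations with a Robin condition in cylinders.

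## 1. Introduction

An impulse control acts on a system at a single instant. For the usual diffusion equations, a localized impulse brings the state close to zero but not to zero, and its cost blows up as the tolerance decreases. We show that this limitation can be removed by changing the medium in an arbitrarily small region.

We study the system

$$
\begin{cases}
\partial_t y-\operatorname{div}(a(x,t)\nabla y)=0 &\text{in }\Omega\times((0,T)\setminus\{\tau\}),\\
y(\cdot,\tau)=y(\cdot,\tau^-)+1_\omega f &\text{in }\Omega,\\
y(\cdot,0)=y_0 &\text{in }\Omega,
\end{cases}\tag{1.1}
$$

with time-independent boundary conditions. Outside a ball $B$, the matrix $a$ equals a given conductivity $a_0(x)$. The model we have in mind is

$$
\Omega=(0,1)\times\Omega',\qquad a_0=\operatorname{diag}(x_1^\alpha,1,\dots,1),\qquad \beta_0y-\beta_1x_1^\alpha\partial_1y=0\ \text{ on }\{x_1=0\},\tag{1.2}
$$

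with $y=0$ on the rest of the boundary. Here $\Omega'\subset\mathbb R^{d-1}$ is a smooth bounded domain, $\alpha\in(0,1)$, $\beta_1\ne0$ and $\beta_0\beta_1\ge0$. More generally, we make the following assumption. Function spaces are real, and $\|\cdot\|$ is the norm of $L^2(\Omega)$.

**Hypothesis 1.**

1. $\Omega\subset\mathbb R^d$ is a bounded domain and $d\ge3$. The matrix $a_0$ is measurable, symmetric and positive, and $a_0^{\pm1}$ are locally bounded. The form
$$q(u,v)=\int_\Omega a_0\nabla u\cdot\nabla v+\mathfrak b(u,v)$$
is closed on a space $\mathcal V$ compactly embedded in $L^2(\Omega)$, with $C_c^\infty(\Omega)\subset\mathcal V\subset H^1_{\rm loc}(\Omega)$. The boundary form $\mathfrak b$ is symmetric and nonnegative, and vanishes if one argument has compact support. We write $A\ge0$ for the associated operator.
2. $a_0$ is real analytic in a domain $\Omega_0\subset\Omega$, and $B$ is a ball with $\overline B\subset\Omega_0$.
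3. As $K\to\infty$, every combination $f$ of eigenfunctions of $A$ with eigenvalues at most $K^2$ satisfies
$$\|f\|\le\exp(K^{1+o(1)})\,\|f\|_{L^2(B)}.\tag{1.3}$$

Hypothesis 1 holds, for every interior ball, for the Dirichlet and Neumann Laplacians in a smooth bounded domain; see [10] and [11, Theorem 1.15]. We verify it for (1.2) in Proposition 2.2.

El Baggari and Ouelddris [7] study the one-dimensional version of (1.2), with $\omega=(0,\kappa)$. Following the logarithmic convexity method of Phung [17], they obtain an estimate of the form

$$\|u(T)\|\le\big(e^{C(1+1/T)}\|u(T)\|_{L^2(\omega)}\big)^\rho\|u(0)\|^{1-\rho},\qquad 0<\rho<1,\tag{1.4}$$

for free solutions, and apply it to approximate control by one impulse. Related results are in [4, 18]. If (1.4) holds for $A$ with $\omega=B$, then so does (1.3): take $T=1/K$ and $u(0)=e^{TA}f$.

Exact null controllability has been obtained with infinitely many impulses [5, 22]. Chorfi, El Guermai, Maniar and Zouhair [5, §5] ask, for the heat equation with dynamic boundary conditions, whether a single impulse can suffice. For autonomous equations backward uniqueness prevents this; see also Qin and Wang [20].

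Backward uniqueness can fail for rough coefficients, as shown by Miller [15], Mandache [14] and Del Santo and Prizzi [6], following Pliś [19]. These works build an equation around one special solution. Hess-Childs and Rowan [9] construct a drift on the torus that dissipates all mean-zero data in the limit of vanishing diffusivity. Rowan [21] obtains superexponential decay for particular data. In the bilinear control results of [1], the coefficient depends on the initial state. Here one coefficient must work for all initial states, and the equation outside $B$ is prescribed.

**Definition 1.1.** A measurable symmetric matrix $a(x,t)$ is *admissible* if $a=a_0$ outside $B$ and $\Lambda^{-1}I\le a\le\Lambda I$ in $B$, for some constant $\Lambda$. Its evolution operator is denoted by $U(t,s)$.

**Definition 1.2.** System (1.1) is *null impulse controllable* at time $T$ if for every $y_0\in L^2(\Omega)$ there is $f\in L^2(\omega)$ such that $y(T)=0$.

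Our main result is the following.

**Theorem 1.3.** *Assume Hypothesis 1.*

*(a) For every $\ell>0$ there is an admissible conductivity on $(0,\ell)$ such that*
$$\operatorname{rank}U(\ell,0)\le C(1+\ell^{-5d}).$$
*The constants $C$ and $\Lambda$ do not depend on $\ell$.*

*(b) There are $\ell_*>0$ and an admissible conductivity on $(0,\ell_*)$ such that $\operatorname{rank}U(\ell_*,0)\le1$.*

For the Neumann problem, (b) says that every temperature distribution becomes exactly constant at time $\ell_*$, although the equation is unchanged outside $B$.

In Theorem 4.2 we deduce that the modified system is null impulse controllable and satisfies an estimate of type (1.4) with $\rho=1$.

Several ideas in the proof come from earlier work. The compactly supported solution of Lemma 3.2 is a variant of the constructions of Pliś, Miller and Filonov [19, 15, 8]. Alternating control and dissipation is due to Lebeau and Robbiano [12]. Seeding a slowly decaying mode and waiting until it dominates is used in [21]. Treating fine scales before coarse ones is used in [9]. The new step is to transfer many solutions into disjoint compactly supported states, each of which can then be controlled separately.

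Section 2 treats well-posedness and the model (1.2). Section 3 proves Theorem 1.3. Section 4 gives the application to impulse control, and Section 5 concludes.

## 2. Well-posedness of the system

For admissible $a$, set
$$q_t(u,v)=q(u,v)+\int_B(a-a_0)\nabla u\cdot\nabla v.$$
We always take $\Lambda$ large enough to bound $a_0^{\pm1}$ on $B$. Then $\Lambda^{-2}q\le q_t\le\Lambda^2q$. By Lions' theorem, the free equation has a unique solution in $C([0,T];L^2)\cap L^2(0,T;\mathcal V)$. The operators $U(t,s)$ are contractions, and $\iint_B|\nabla u|^2\le C\|u(0)\|^2$. The solution of (1.1) satisfies
$$y(T)=U(T,0)y_0+U(T,\tau)1_\omega f.$$

If $u,u'$ have the same initial value and conductivities $a,a'$, the energy identity gives

$$\sup_t\|u-u'\|^2+\iint_B|\nabla(u-u')|^2\le C\iint_B|(a-a')\nabla u|^2.\tag{2.1}$$

If $a=a_0+b$ on $(0,\eta)$, testing with $e^{-(\eta-t)A}z$ gives

$$\langle u(\eta)-e^{-\eta A}u(0),z\rangle=-\int_0^\eta\!\!\int_B b\nabla u\cdot\nabla e^{-(\eta-t)A}z.\tag{2.2}$$

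A *kick* is the use of $a_0+b(x)$ for a time $\eta$, where $b$ is symmetric, supported in $B$ and small in $L^\infty$. Write $U_b$ for the resulting operator. It depends continuously on $b\in L^\infty$, by (2.1). Put $\|u\|_*=\|(1+A)^{3/2}u\|$.

**Lemma 2.1.** *For $u,z\in D(A^{3/2})$,*

$$\langle U_bu,z\rangle=\langle e^{-\eta A}u,z\rangle-\eta\int_Bb\nabla u\cdot\nabla z+O\big(\|b\|_\infty^2\|u\|\|z\|+\eta^2\|b\|_\infty\|u\|_*\|z\|_*\big).\tag{2.3}$$

*Proof.* On the right of (2.2), replace the solution by $e^{-tA}u$. By (2.1), this produces the first error term. Then remove both semigroups, using $\|A^{1/2}(e^{-tA}-I)u\|\le t\|u\|_*$. ∎

The kernel of $A$ contains only constants, and it is the kernel of every $q_t$. Hence $U(t,s)$ fixes $\ker A$ and preserves
$$H:=(\ker A)^\perp.$$

**Proposition 2.2.** *For $d\ge3$, the model (1.2) satisfies Hypothesis 1 with $\Omega_0=\Omega$ and any ball $B\Subset\Omega$.*

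*Proof.* Put $\beta=\beta_0/\beta_1\ge0$ and $\mathfrak b(u,v)=\beta\int_{\{x_1=0\}}uv$. The operator $A$ is the sum of the one-dimensional operator of [7] and the Dirichlet Laplacian of $\Omega'$. Only (1.3) needs proof. The eigenfunctions are products, and the spectral inequality holds in $\Omega'$. It therefore suffices to prove the one-dimensional inequality from a compact interval $J\subset(0,1)$.

The solution of $-(x^\alpha\phi')'=\lambda\phi$ with $\phi(0)=1$ and $(x^\alpha\phi')(0)=\beta$ is
$$\phi(x)=\sum_{k\ge0}(-\lambda)^k x^{k(2-\alpha)}\big(p_k+\beta p_k'x^{1-\alpha}\big),\qquad 0<p_k,p_k'\le C/k!^2.$$
This follows from $(x^\alpha(x^s)')'=s(s-1+\alpha)x^{s-2+\alpha}$. So $\phi(e^\zeta)$ is holomorphic and bounded by $Ce^{C\sqrt\lambda}$ on $\operatorname{Re}\zeta\le1$.

Let $f$ be a unit combination of eigenfunctions with eigenvalues at most $K^2$. Since $f(1)=0$,
$$\|f\|_\infty^2\le\frac1{1-\alpha}\int_0^1x^\alpha|f'|^2\le CK^2.$$
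This bound shows that there are at most $CK^2$ such eigenvalues, and that the corresponding functions $\phi$ satisfy $\|\phi\|\ge c/K$. Hence $|f(e^\zeta)|\le e^{CK}$ on the half-plane. The same bound gives a point $x_*\ge cK^{-2}$ with $|f(x_*)|\ge1/2$.

In the half-plane slit along $\log J$, the harmonic measure of the slit at $\log x_*$ is at least $c/\log K$. To see this, compare it with a Green function of the half-plane, which is of order $1/|\zeta|$ far out on the negative axis. The two-constants theorem now gives $\sup_J|f|\ge e^{-CK\log K}$. As $|f'|\le e^{CK}$ on $J$, a bound of the same form holds in $L^2(J)$. ∎

## 3. Finite rank via logarithmic convexity and confined solutions

A subspace of $H\cap\mathcal V$ has *frequency at most $K$* if $q(v,v)\le K^2\|v\|^2$ on it. Its dimension is then at most $n(K)$, the number of eigenvalues of $A$ in $(0,K^2]$. By logarithmic convexity, $e^{-tA}$ preserves this frequency bound.

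Given a large $K$, we write
$$\tilde v=e^{-A/K}v,\qquad \eta=\exp(-K^{5/4}).$$
Powers of $K$ and factors $\exp(K^{1+o(1)})$ are thus $\eta^{-o(1)}$. All $o(1)$ terms are uniform in the vectors, subspaces and points involved.

### 3.1. Observation from small balls

Let $\mathbb D(x,r)$ denote a ball in $\mathbb C^d$.

**Lemma 3.1.** *There is $r_0>0$, less than half the radius of $B$, such that the following hold for large $K$.*

*(i) For $v\in L^2(\Omega)$ and $x\in\overline B$, the function $\tilde v$ extends holomorphically to $\mathbb D(x,8r_0)$. There it is bounded by $e^{CK}\|v\|$, as are its derivatives of order at most two.*

*(ii) Let $v\in H$ have frequency at most $K$, and let $E\subset B$ be a ball of radius $r\in[K^{-4},r_0]$. Then $|\nabla\tilde v|\ge\exp(-K^{1+o(1)})\|v\|$ on more than half of $E$.*

*(iii) $cK^d\le n(K)\le K^{d+o(1)}$.*

*Proof.* (i) The function $W(\cdot,s)=\cosh(s\sqrt A)\tilde v$ solves $W_{ss}+\operatorname{div}(a_0\nabla W)=0$. Its norm is at most $e^{K/4}\|v\|$ for $|s|\le1$. Solutions of an elliptic equation with analytic coefficients extend to a fixed complex neighborhood of any compact subset, where they are bounded by a constant times their $L^2$ norm [16]. This proves (i).

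(ii) Let $\|v\|=1$. Jensen's inequality gives $\|\tilde v\|\ge e^{-K}$. Since $v\in H$, the function $f=A\tilde v$ satisfies $\|f\|\ge ce^{-K}$.

Fix $\epsilon>0$ and put $K'=K^{1+\epsilon}$. The part of $f$ with eigenvalues above $K'^2$ has norm at most $K'^2\exp(-K^{1+2\epsilon})$. Applying (1.3) to the other part gives $\|f\|_{L^2(B)}\ge\exp(-K^{1+\epsilon+o(1)})$.

Now $\epsilon$ is arbitrary and $f=-\operatorname{div}(a_0\nabla\tilde v)$ in $B$. By Cauchy's estimates, there are $\kappa=K^{1+o(1)}$, a point $x'\in\overline B$ and a component $\Phi$ of $\nabla\tilde v$ such that
$$\sup_{\mathbb D(x',r_0)}|\Phi|\ge e^{-\kappa},\qquad |\Phi|\le e^\kappa\ \text{ on the balls in (i)}.$$

Let $x$ be the center of $E$. Hadamard's three-circle theorem, applied along a chain of balls, gives $\sup_{\mathbb D(x,r_0)}|\Phi|\ge e^{-C\kappa}$. Applied once more, it gives $\sup_{\mathbb D(x,r/2)}|\Phi|\ge e^{-C\kappa\log K}$. For $\zeta\in\mathbb D(x,r/2)$, apply the two-constants theorem to $t\mapsto\Phi(\operatorname{Re}\zeta+t\operatorname{Im}\zeta)$ on $\{|t|<2\}\setminus[-1,1]$. We obtain $\sup_E|\Phi|\ge e^{-C\kappa\log K}$.

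Finally we use propagation of smallness from measurable sets [2]: if $\Phi$ is holomorphic and bounded by $e^\kappa$ on $\mathbb D(x,8r)$, and $S\subset E$ has at least half the measure of $E$, then
$$\sup_E|\Phi|\le Ce^{(1-\theta)\kappa}\big(\sup_S|\Phi|\big)^\theta,$$
where $C$ and $\theta\in(0,1)$ depend only on $d$. Taking for $S$ a sublevel set of $|\Phi|$ proves (ii).

(iii) The lower bound follows from the min-max principle and $H_0^1(B)\subset\mathcal V$. Suppose that $n(K)>C_dK^{(1+\epsilon)d}$. Then, for some unit vector $v$ of frequency at most $K$, the gradient $\nabla\tilde v$ vanishes to order $K^{1+\epsilon}$ at the center of $B$. By (i) and the Schwarz lemma, $|\nabla\tilde v|\le e^{CK}2^{-K^{1+\epsilon}}$ on the concentric ball of radius $r_0$. This contradicts (ii) for large $K$. ∎

### 3.2. The confined solution

For vectors $p\ne0$ and $J$, define

$$\Sigma(p,J)=\frac{J\otimes p+p\otimes J}{|p|^2}-\frac{(J\cdot p)\,p\otimes p}{|p|^4},\tag{3.1}$$

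and set $\Sigma(0,0)=0$. This matrix is symmetric and linear in $J$. It maps $p$ to $J$ and has norm at most $3|J|/|p|$. Let $\mathbb B$ be the unit ball of $\mathbb R^d$.

**Lemma 3.2.** *Let $d\ge3$. There are $M\ge8$, a bounded, measurable, symmetric, uniformly elliptic matrix $\hat a$ on $\mathbb B\times(-\infty,1/M)$, and a weak solution $G$ of $G_t=\operatorname{div}(\hat a\nabla G)$ supported in a fixed compact subset of $\mathbb B$, with the following properties.*

*(i) For $t<0$, the matrix $\hat a$ is independent of $t$ and $G=e^{-M^2t}g$, where $\|g\|=1$ and $\int g=0$.*

*(ii) Let $0\le t<1/M$ and $R=\sqrt{1-Mt}$. Then $\|G(t)\|_{C^4}\le C$, and $|\nabla G(t)|\ge cR^{M-1}$ on some ball of radius $cR$.*

*(iii) For these $t$, and $\Phi$ holomorphic on $\mathbb D(0,2)$, we have $|\int G(t)\Phi|\le Ce^{-c/R}\sup|\Phi|$.*

*Proof.* We first work in coordinates $(\theta,s)\in\mathbb T^{d-1}\times(-2,2)$. Set
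$$
\begin{aligned}
w&=(1-s^2)_+,& F&=e^{-M^2t}w^M &&(t\le0),\\
w&=(R-s^2/R)_+,& F&=w^M &&(t\ge0).
\end{aligned}
$$
Where $w>0$, we have $|w_s|\le2$, $w|w_{ss}|\le2$ and $w|w_t|\le M$. With $\sigma=s/R$, the quantity $\gamma=w^2(F_{ss}-F_t)/F$ equals
$$
\begin{aligned}
&4M(M-1)s^2-2M(1-s^2)+M^2(1-s^2)^2 &&(t<0),\\
&4M(M-1)\sigma^2-2M(1-\sigma^2)+\tfrac12M^2(1-\sigma^4) &&(t>0).
\end{aligned}
$$
Thus $M^2/4\le\gamma\le5M^2$.

Choose $0\le\chi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\chi(j+\cdot)=1$, and put $\chi_j=\chi(j+\log_2w)$. Let $\phi_j=\cos(2^j\theta_1)$ for even $j$ and $\phi_j=\cos(2^j\theta_2)$ for odd $j$. Define
$$u=F\sum_{j\ge0}\chi_j\phi_j,$$
with $u=0$ where $w=0$.

At a given $(s,t)$, only indices with $1/2<2^jw<2$ contribute. There are at most two, and they involve different angles. For $t\ge0$, spatial derivatives of $u$ of order $k\le4$ are $O(w^{M-k})$, so $u(t)\in C^4$. Direct differentiation gives

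$$u_t-u_{ss}=-Fw^{-2}\sum_j(\gamma\chi_j+e_j)\phi_j,\tag{3.2}$$

where
$$e_j=w^2\Big(\partial_s^2\chi_j+2\frac{F_s}{F}\partial_s\chi_j-\partial_t\chi_j\Big),\qquad |e_j|\le C_0M,$$
and $C_0$ does not depend on $M$.

The terms of (3.2) containing $\gamma$ equal $\operatorname{div}_\theta(\mathsf D\nabla_\theta u)$. Here $\mathsf D(s,t)$ is diagonal, with entry $\gamma(2^jw)^{-2}$ in the direction of each contributing $\phi_j$, and entry $\gamma$ in the other directions. Thus $M^2/16\le\mathsf D\le20M^2$.

For the other terms, let $k=k(s,t)$ be the least index with $\chi_k\ge1/2$. Write $\phi_k=\cos\varphi$, where $\varphi=2^k\theta_\mu$, and put $Y_k=2^{-k}\sin\varphi\,\mathbf e_\mu$. For $j=k\pm1$, write $\phi_j=\cos\psi$, where $\psi=2^j\theta_{\mu'}$, and put
$$Y_j=2^{-k}\sin\varphi\cos\varphi\cos\psi\,\mathbf e_\mu+2^{1-j}\sin^2\varphi\sin\psi\,\mathbf e_{\mu'}.$$
In each case $\operatorname{div}_\theta Y_j=\phi_j$ and $|Y_j|\le5\cdot2^{-k}|\sin\varphi|$.

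Since $|\nabla_\theta u|\ge2^{k-1}F|\sin\varphi|$, the field $J=-Fw^{-2}\sum_je_jY_j$ satisfies $|J|\le C_1M|\nabla_\theta u|$, with $C_1$ independent of $M$. For large $M$, the matrix $\mathsf D+\Sigma(\nabla_\theta u,J)$ is therefore uniformly elliptic. Use it as the angular block, use the entry $1$ in the $s$ direction, and use the identity where $w=0$. By (3.2), $u$ solves the resulting equation. For $t<0$ the matrix does not depend on $t$.

It remains to embed $\mathbb T^{d-1}\times(-2,2)$ analytically in $\mathbb B$ with constant Jacobian. Start from the inclusion $(-2,2)\subset\mathbb R$. Given an embedding in $\mathbb R^k$, translate it so that $y_1>1$, and add an angle by
$$(y,\theta)\mapsto(\sqrt{2y_1}\cos\theta,\sqrt{2y_1}\sin\theta,y_2,\dots,y_k).$$
This map preserves volume. After $d-1$ steps, a dilation gives the required embedding $\Psi$. Push $u$ and its matrix forward by $\Psi$, take $\hat a=I$ off $\Psi(\{|s|\le1\})$, and normalize. This gives (i).

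For $t\ge0$, at a point with $s=0$ and $|\sin\varphi|=1$, we have $|\nabla u|\ge R^{M-1}/4$. Second derivatives are $O(R^{M-2})$, and (ii) follows.

All angular frequencies of $u(t)$ exceed $1/(2R)$. Also, $\Phi\circ\Psi$ is holomorphic in a fixed strip $|\operatorname{Im}\theta|<c$, uniformly for $|s|\le1$. The exponential decay of its Fourier coefficients gives (iii). ∎

### 3.3. Proof of the finite rank property

*Proof of Theorem 1.3(a).* Step 1 couples two subspaces by a kick, and Step 2 uses this to lower the frequency of any subspace. Steps 3 and 4 bring solutions close to confined states and extinguish them. Step 5 combines these to reduce the dimension of an arbitrary subspace. Step 6 passes to the limit. Only $a_0$, small kicks and rescalings of $\hat a$ are used, so $\Lambda$ is fixed throughout.

**Step 1. Coupling two subspaces.** Let $V,Z\subset H$ have the same dimension $m$ and frequency at most $K$. Suppose that $e^{-(\eta+2/K)A}V\perp Z$. We claim that, for large $K$, there is a kick such that $S=e^{-A/K}U_be^{-A/K}$ satisfies

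$$\|P_ZSv\|\ge\eta^4\|v\|\qquad(v\in V),\tag{3.3}$$

where $P_Z$ is the orthogonal projection on $Z$.

Let $E$ be the ball of radius $r_0$ concentric with $B$. Consider the functionals $l(v)=\xi\cdot\nabla\tilde v(x)$, with $x\in\overline E$ and $|\xi|\le1$. Fix bases $(v_i)$ of $V$ and $(z_i)$ of $Z$. Choose $l_1,\dots,l_m$, with parameters $(x_j,\xi_j)$, to maximize
$$|\det(l_j(v_i))\,\det(l_j(z_i))|.$$
Each determinant is analytic in the parameters, and is not identically zero by Lemma 3.1(ii). The maximum is therefore positive.

Let $(v^j)$ and $(z^j)$ be the bases of $V$ and $Z$ dual to $(l_j)$. Replacing $l_j$ by $l$ multiplies the determinants by $l(v^j)$ and $l(z^j)$. Hence $|l(v^j)l(z^j)|\le1$ for every $l$.

By Lemma 3.1(ii), there is a point of $E$ where the gradient lower bound holds for both $v^j$ and $z^j$. For any vectors $p,p'$, some unit $\xi$ satisfies $|\xi\cdot p||\xi\cdot p'|\ge|p||p'|/2$. It follows that $\|v^j\|\|z^j\|\le\eta^{-o(1)}$.

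Define $\Gamma:V\to Z$ by $\langle\Gamma v,z\rangle=\sum_jl_j(v)l_j(z)$. Then $v=\sum_j\langle\Gamma v,z^j\rangle v^j$. As $m\le n(K)$, we get $\|\Gamma v\|\ge\eta^{o(1)}\|v\|$.

Take
$$b=\eta^2\sum_j\xi_j\otimes\xi_j\,1_{B_j},$$
where $B_j$ is the ball of volume $\eta^{1/2}$ centered at $x_j$. Apply (2.3) to $\tilde v$ and $\tilde z$. Its first term vanishes by assumption, and Lemma 3.1(i) bounds the oscillation of the gradients on $B_j$. Thus
$$P_ZS|_V=-\eta^{7/2}\big(\Gamma+O(\eta^{1/(2d)-o(1)})\big)+O(\eta^{4-o(1)}),$$
which proves (3.3). For fixed $K$, these kicks lie in a compact subset of $L^1(B)$.

**Step 2. Lowering the frequency.** Let $V\subset H$ have dimension $D$ and frequency at most $K$, where $K$ is large and $n(K/8)\ge2D$. We show that, in time at most $2K^{-1/2}$, it can be mapped injectively onto a space of frequency at most $K/2$.

In the spectral subspace of $A$ for $(0,K^2/64]$, choose a space $Z$ of dimension $D$ orthogonal to $e^{-(\eta+2/K)A}V$. Apply Step 1, and then use $a_0$ for a time $K^{-1/2}$. The image $u$ of a unit vector of $V$ satisfies
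$$\|u\|^2\ge\eta^8e^{-K^{3/2}/32},\qquad q(u,u)\le\frac{K^2}{16}\big(\|u\|^2+e^{-K^{3/2}/8}\big).$$
The second bound comes from splitting the spectrum at $K^2/16$. For large $K$, we get $u\ne0$ and $q(u,u)\le(K/2)^2\|u\|^2$.

**Step 3. Storing solutions in small balls.** Let $B(x_i,1/N)$, $1\le i\le m$, be disjoint balls in $B$, with $N$ large. Put
$$g_i^N(x)=N^{d/2}g(N(x-x_i)).$$
These functions are orthonormal in $H$. Call a family $(u_i)$ in $H$ *$N$-stored* if
$$\|u_i-g_i^N\|\le\exp(-N^{4/3})\qquad(1\le i\le m).$$
Such a family is linearly independent, since $m\le CN^d$.

Let $A_N$ be the operator on $H$ whose conductivity is $\hat a(N(x-x_i),-1)$ in the $i$-th ball and $a_0$ elsewhere. Then $A_Ng_i^N=M^2N^2g_i^N$. Let $Z_N$ be its spectral subspace for eigenvalues at most $(M^2+1)N^2$. By comparison of the forms, $Z_N$ has frequency at most $LN$, where $L=\Lambda\sqrt{M^2+1}$. We need no observation estimate for $A_N$.

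Suppose that

$$P_{Z_N}u_i=g_i^N,\qquad\|u_i\|\le\exp(N^{4/3}).\tag{3.4}$$

Let $A_N$ act for a time $N^{-1/2}$. Relative to $g_i^N$, the component orthogonal to $Z_N$ is damped by at least $e^{-N^{3/2}}$. So the resulting family is $e^{-M^2N^{3/2}}$ times an $N$-stored family.

**Step 4. Extinction of a stored family.** We claim that an $N$-stored family can be mapped, in time at most $N^{-1/2}$, to $c_N$ times a $2N$-stored family with the same centers, where $0<c_N\le1/2$.

First use $\hat a(N(x-x_i),N^2t)$ in each ball, from $t=0$ until $R=N^{-2}$. This takes time less than $N^{-2}$. Each $g_i^N$ evolves exactly into a rescaling $h_i$ of $G$, supported in its own ball. By contractivity, the states are now
$$h_i+r_i,\qquad\|r_i\|\le\exp(-N^{4/3}).$$
By Lemma 3.2(ii), $\|h_i\|_*\le N^C$, and $|\nabla h_i|\ge N^{-C}$ on a ball $E_i$ of radius $cN^{-3}$.

Put $Z=Z_{2N}$ and $K=2LN$. Lemmas 3.1(i) and 3.2(iii) give

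$$|\langle h_i,e^{-\eta A}\tilde z\rangle|\le Ce^{CK-cN^2}\|z\|\qquad(z\in Z).\tag{3.5}$$

By Lemma 3.1(ii), the form $\int_{E_i}\nabla\tilde\zeta\cdot\nabla\tilde z$ is coercive on $Z$, with constant $\eta^{o(1)}$. Let $\mathbf y=(y_i)\in Z^m$ satisfy $\|y_i\|\le2\eta^4$. Define $\zeta_i\in Z$ by
$$\int_{E_i}\nabla\tilde\zeta_i\cdot\nabla\tilde z=\langle y_i,z\rangle\qquad(z\in Z),$$
and, using (3.1), set
$$b(\mathbf y)=-\eta^{-1}\sum_i1_{E_i}\,\Sigma(\nabla h_i,\nabla\tilde\zeta_i).$$
This kick is linear in $\mathbf y$, and $\|b(\mathbf y)\|_\infty\le\eta^{3-o(1)}$. Since $h_i$ vanishes on $E_j$ for $j\ne i$,
$$-\eta\int_Bb(\mathbf y)\nabla h_i\cdot\nabla\tilde z=\langle y_i,z\rangle.$$
So each solution has its own control. Combining (2.3), (3.5) and the bound on $r_i$, we find
$$\Theta_i(\mathbf y):=P_Ze^{-A/K}U_{b(\mathbf y)}(h_i+r_i)=y_i+O(\eta^{5-o(1)}).$$

The continuous map $\mathbf y\mapsto(y_i-\Theta_i(\mathbf y)+\eta^4g_i^{2N})_i$ therefore sends the set $\{\max_i\|y_i\|\le2\eta^4\}$ into itself. By Brouwer's theorem, some $\mathbf y$ satisfies $\Theta_i(\mathbf y)=\eta^4g_i^{2N}$ for all $i$.

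Apply this kick, and then use $a_0$ for a time $1/K$. The resulting states have norm at most $2$. After division by $\eta^4$, they satisfy (3.4) at scale $2N$. Step 3 proves the claim.

Now iterate at the scales $N,2N,4N,\dots$. The total time is at most $4N^{-1/2}$, and the norms tend to zero. Solutions are continuous in $L^2$, so *all members of an $N$-stored family are driven exactly to zero in time at most $4N^{-1/2}$*.

Only the kicks depend on the family. Each of them lies in a bounded subset of a fixed finite-dimensional space.

**Step 5. Reducing the dimension.** Put $D_k=k^{5d}$. We claim that for every large $k$ there is a set $\mathcal F_k$ of admissible conductivities on $(0,k^{-2})$, relatively compact in $L^1(B\times(0,k^{-2}))$, with the following property. For each $V\subset H$ with $\dim V\le D_k$, some $a\in\mathcal F_k$ gives

$$\dim U(k^{-2},0)V\le D_{k-1}.\tag{3.6}$$

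Enlarging $V$, we may assume that $\dim V=D_k$. Set
$$K=C_*k^5,\qquad N=k^{5-1/(2d)},$$
with $C_*$ chosen so that $n(K/8)\ge2D_k$. Fix $m\ge cN^d$ disjoint balls of radius $1/N$ in $B$. For large $k$, Lemma 3.1(iii) and a comparison of exponents give

$$m\ge D_k-D_{k-1},\qquad 2\dim Z_N\le D_k,\qquad LN\le K,\qquad 4K^{5/4}\le N^{4/3}.\tag{3.7}$$

First use $a_0$ for a time $k^{-3}$. The image of $V$ then has frequency at most $2^JK$, for some $J$ depending on $V$.

Next reserve one time interval for Step 2 at each scale $2^jK$, $j\ge1$, arranged in order of decreasing $j$. Their total length is $O(K^{-1/2})$. Use $a_0$ on the intervals with $j>J$, and Step 2 on the others. We obtain a space $V'$ of dimension $D_k$ and frequency at most $K$.

By (3.7), $V'$ contains a space $V''$ of dimension $\dim Z_N$ with $e^{-(\eta+2/K)A}V''\perp Z_N$. Apply Step 1 to $V''$ and $Z_N$. Then $P_{Z_N}S:V''\to Z_N$ is bijective, with inverse of norm at most $\eta^{-4}\le\exp(N^{4/3})$. Thus $SV''$ contains a family satisfying (3.4).

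Steps 3 and 4 extinguish these $m$ independent solutions, which proves (3.6). The total time is $O(N^{-1/2})=o(k^{-2})$, and we use $a_0$ for the remaining time.

The time intervals do not depend on $V$. Neither does the conductivity, except during countably many kicks, each of which ranges over a compact subset of $L^1(B)$. A diagonal argument gives the relative compactness of $\mathcal F_k$.

**Step 6. One conductivity for all data.** Choose an integer $k_0\ge1/\ell$, large enough for Step 5, with $k_0\le C(1+1/\ell)$. Let $V_n$ be the span of the first $D_n$ eigenfunctions of $A$ in $H$.

Define $a^{(n)}$ by applying Step 5 to the current image of $V_n$ within $(1/k,1/(k-1))$, successively for $k=n,n-1,\dots,k_0+1$. At all other times let $a^{(n)}=a_0$. Then
$$\dim U^{(n)}(\ell,0)V_n\le D_{k_0}.$$

By compactness, a subsequence of $a^{(n)}$ converges almost everywhere to an admissible $a$. By (2.1) and dominated convergence, $U^{(n)}(\ell,0)\to U(\ell,0)$ strongly along it.

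Take any $D_{k_0}+1$ vectors of $\bigcup_nV_n$. The Gram determinant of their images under $U^{(n)}(\ell,0)$ vanishes for large $n$, so it vanishes in the limit. By density, $U(\ell,0)|_H$ has rank at most $D_{k_0}$. Since $\dim\ker A\le1$, part (a) follows. ∎

### 3.4. Reduction to rank one

*Proof of Theorem 1.3(b).* Put $\nu=2-\dim\ker A$. It suffices to show that, in any $\nu$-dimensional space $V\subset H$, some nonzero vector can be driven to zero in finite time. Indeed, starting from (a), finitely many repetitions reduce the rank on $H$ to at most $\nu-1$. The full rank is then at most one.

Fix a cube $Q\Subset B$, a large $N$, and one function $g^N=g_1^N$ supported in $Q$. Put $4\delta=\exp(-N^{4/3})$. By Step 4 above, it is enough to bring some vector of $V$ within $4\delta$ of $g^N$.

**Step 1. An operator whose lowest modes nearly contain $g^N$.** Take balls $O^\pm\Subset Q$ of radius $1/N$ with disjoint closures. Place in them the symmetric decreasing rearrangements of the positive and negative parts of $g^N$. Approximate these in $L^2$ by functions $p^\pm=\pi^\pm(r^2)$, extended by zero, where $r$ is the distance to the center. We take $\pi^\pm$ smooth, with negative derivative on $[0,N^{-2}]$ and $\pi^\pm(N^{-2})=0$. We may arrange that $p=p^+-p^-$ has integral zero and lies within $\delta$ of a function equimeasurable with $g^N$.

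Two equimeasurable functions on $Q$ agree, up to an arbitrarily small $L^2$ error, after a permutation of the cubes of a fine grid. To see this, approximate both by step functions and sort their values. Such a permutation is a limit in measure of smooth volume-preserving diffeomorphisms equal to the identity near $\partial Q$ [3]. Hence one such diffeomorphism $\Xi$ satisfies
$$\|p\circ\Xi-g^N\|\le2\delta.$$

On $O^\pm$ define
$$\mu(r)=\frac{1}{2r^d|(\pi^\pm)'(r^2)|}\int_0^r\pi^\pm(s^2)s^{d-1}\,ds.$$
This function is bounded above and below by positive constants, and $-\operatorname{div}(\mu\nabla p^\pm)=p^\pm$ in $O^\pm$. So $p^\pm$ is the Dirichlet ground state in $O^\pm$, with simple eigenvalue $1$.

Let $q^\epsilon$ be the form with conductivity $\epsilon\mu I$ on $O=O^+\cup O^-$ and $a_0$ elsewhere. As $\epsilon\downarrow0$, the forms $\epsilon^{-1}q^\epsilon$ increase to $\int_O\mu|\nabla u|^2$, with domain $H_0^1(O)+\ker A$. The elements of this domain lying in $H$ are the functions $P_Hu$ with $u\in H_0^1(O)$, and
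$$\int_O\mu|\nabla u|^2\ge\|u\|^2\ge\|P_Hu\|^2.$$
Equality holds throughout exactly on $\operatorname{span}(p^+,p^-)\cap H$. This space has dimension $\nu$ and contains $p$.

By the min-max principle and the compact embedding, the eigenvalues on $H$ converge to those of the limit form. The span of the first $\nu$ eigenfunctions converges to the space just found. Fix a small $\epsilon$ and change variables by $\Xi$. We obtain an admissible time-independent operator $A'$ with two properties:

- its first $\nu$ eigenvalues on $H$ lie strictly below the others;
- the corresponding spectral subspace $Y$ contains a vector within $3\delta$ of $g^N$.

**Step 2. Reaching these modes.** Consider admissible conductivities on $(0,1)$ that are piecewise constant in time and equal to $a_0$ near $t=1$. Their evolution operators are injective. Choose one that maximizes the rank of $P_YU(1,0)|_V$.

Suppose this rank is less than $\nu$. Take $v\ne0$ in the kernel, and $z\in Y\setminus\{0\}$ orthogonal to the range. At a time $t<1$ close to $1$, Lemma 3.1 shows that $\nabla U(t,0)v$ and $\nabla e^{-(1-t)A}z$ are analytic and not identically zero in $B$. So there is a symmetric $b$, constant on a small space-time box and zero elsewhere, with
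$$\iint b\,\nabla U(t,0)v\cdot\nabla e^{-(1-t)A}z\ne0.$$
Add $\varsigma b$ to the conductivity. By (2.1) and (2.2), the entry $\langle U(1,0)v,z\rangle$ has nonzero derivative at $\varsigma=0$. Border a maximal nonzero minor by $v$ and $z$. The new minor is $c\varsigma+O(\varsigma^2)$ with $c\ne0$, which contradicts maximality.

Thus $P_YU(1,0):V\to Y$ is bijective. By the spectral gap, $e^{-tA'}U(1,0)V$ converges to $Y$ as $t\to\infty$. For large $t$ it contains a vector within $4\delta$ of $g^N$, as required. ∎

## 4. Exact null impulse controllability

We first record unique continuation at one time for the unmodified equation.

**Lemma 4.1.** *Assume Hypothesis 1. Let $\omega\subset\Omega_0$ have positive measure, and let $t>0$. If $e^{-tA}v=0$ on $\omega$, then $v=0$.*

*Proof.* As in Lemma 3.1(i), the function $f=e^{-tA}v$ is analytic in $\Omega_0$. It therefore vanishes on $B$. Let $f_K$ be its projection on the eigenvalues at most $K^2$. By (1.3),
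$$\|f_K\|\le\exp(K^{1+o(1)})\|f-f_K\|\le\exp(K^{1+o(1)}-tK^2)\|v\|.$$
Letting $K\to\infty$ gives $f=0$, and so $v=0$. ∎

**Theorem 4.2.** *Assume Hypothesis 1, and let $0<\tau<t_1<t_2<T$. There is an admissible conductivity, equal to $a_0$ outside $B\times(t_1,t_2)$, such that the following hold for every $\omega\subset\Omega_0$ of positive measure.*

*(i) Every free solution satisfies*
$$\|u(T)\|\le C_\omega\|u(T)\|_{L^2(\omega)}.$$

*(ii) System (1.1) is null impulse controllable at time $T$. The impulse can be chosen linear in $y_0$, with $\|f\|_{L^2(\omega)}\le C_\omega\|y_0\|$, in a fixed space of dimension at most $C(1+(t_2-t_1)^{-5d})$. If $t_2-t_1\ge\ell_*$, dimension one suffices.*

*The constant $C_\omega$ depends on $\omega$, the equation and the times, but not on the initial state.*

*Proof.* Use the conductivity of Theorem 1.3 on $(t_1,t_2)$, extended by $a_0$. Then $\mathcal U=U(t_2,t_1)$ has finite rank, with the stated bounds.

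Every free solution at time $T$ belongs to the finite-dimensional space $e^{-(T-t_2)A}\operatorname{Ran}\mathcal U$. By Lemma 4.1, $\|\cdot\|_{L^2(\omega)}$ is a norm on this space. This proves (i).

By Lemma 4.1 and duality, the functions $e^{-(t_1-\tau)A}1_\omega f$ are dense in $L^2(\Omega)$. Their images under $\mathcal U$ form a dense subspace of $\operatorname{Ran}\mathcal U$, hence all of it. Choose $X\subset L^2(\omega)$ on which this map is a bijection onto $\operatorname{Ran}\mathcal U$. Given $y_0$, let $f\in X$ solve
$$\mathcal Ue^{-(t_1-\tau)A}1_\omega f=-\mathcal Ue^{-t_1A}y_0.$$
Then $y(t_2)=0$, and so $y(T)=0$. ∎

**Remark 4.3.** Some roughness in time is necessary. If $a\in C^1([0,T];L^\infty(B))$, the backward uniqueness theorem of Lions and Malgrange [13] makes $U(t,s)$ and its adjoint injective. Then $y(T)=0$ forces $U(\tau,0)y_0$ to vanish outside $\omega$. Since $U(\tau,0)$ has dense range, null impulse controllability fails whenever $|\Omega\setminus\omega|>0$.

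**Remark 4.4.** Some observability assumption is also necessary. Away from $t=\tau$, a solution of the modified equation satisfies $y_t+Ay=\operatorname{div}((a-a_0)\nabla y)$. So Theorem 4.2(ii), with $\omega=B$, implies that the unmodified equation is null controllable by distributional sources supported in $\overline B$.

## 5. Conclusion

In dimension at least three, and with analyticity near the ball $B$, the one-time estimate behind approximate impulse control has a much stronger consequence. A single change of conductivity in $B$, fixed before the initial state is known, makes the evolution operator of finite rank and allows exact null control by one impulse.

The conductivity we construct is only measurable, and it is not close to $a_0$. The exponent $5d$ has not been optimized. Lemma 3.2 uses two angular variables, so the proof covers neither dimension two nor the one-dimensional equation of [7]. We do not know whether a modification confined to a ball suffices in the plane, or whether it can be taken Hölder continuous.
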